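\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\large\bf The Regularization Parameter of the Balanced Augmented Lagrangian Method:
A Quadratic Speedup and Its Limits}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.}
The balanced augmented Lagrangian method of He and Yuan has a proximal parameter $r$ and a
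regularization parameter $\delta$, which they recommend fixing at a small value. We study
what $\delta$ can gain on linearly constrained convex programs that have a saddle point. Up
to a constant factor, decreasing $\delta$ at most squares the number of iterations needed to
halve the distance to the solution set. On a family of three-variable quadratic programs, a
small $\delta$ incurs this square for every $r$. The mechanism is general. For a prescribed
accuracy $\eps$, every such convex program has an equivalent form on which the last iterate of
the unmodified method reaches relative KKT residual $\eps$ in $O(1/\eps)$ iterations, against
$\Theta(1/\eps^2)$ in the worst case for the original form. The costly subproblems keep their
size. More generally, one form reaches the residuals $2^{-j}$ within $O(T_j)$ iterations, for
$j=1,\dots,J$, whenever $\sum_j2^j/T_j=O(1)$. This condition is also necessary, for every
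reformulation that recombines the constraints and adds variables with a convex quadratic
cost, independently of the objective function and its domain. In this class, a bound
$C/k$ that is valid at all accuracies down to $\eps$ requires $C$ of order $\log(1/\eps)$.
}

\section{Introduction}

The augmented Lagrangian method (ALM) goes back to \cite{Hes,Pow}. Its primal subproblem
contains both the objective function and the constraint matrix, and is usually the expensive
part of an iteration. He and Yuan \cite{HY21} moved the matrix into the dual subproblem.
They considered the model
\begin{equation}\label{P}
\min\{\theta(x)\mid Ax=b\ (\text{or}\ge b),\ x\in\X\},
\end{equation}
where $\theta:\R^n\to\R$ is convex, $\X\subseteq\R^n$ is closed and convex, and
$A\in\R^{m\times n}$. We allow each row to be an equality or an inequality, and let $\Lambda$
be the corresponding product of copies of $\R$ and $\R_+$. Throughout, the Lagrangian
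$L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$ is assumed to have a nonempty set $\Omega^*$ of
saddle points on $\Omega=\X\times\Lambda$. With $r>0$, $\delta>0$ and
$H_0=\frac1rAA^T+\delta I$, the balanced ALM is
\begin{subequations}\label{BALM}
\begin{align}
x^{k+1}&=\arg\min\bigl\{\theta(x)+\tfrac r2\|x-x^k-\tfrac1rA^T\lambda^k\|^2\bigm|x\in\X\bigr\},
\label{BALM-x}\\
\lambda^{k+1}&=\arg\min\bigl\{\tfrac12\|\lambda-\lambda^k\|_{H_0}^2
+\lambda^T\bigl(A(2x^{k+1}-x^k)-b\bigr)\bigm|\lambda\in\Lambda\bigr\}.\label{BALM-l}
\end{align}
\end{subequations}
It is a proximal point algorithm (PPA) for $w=(x,\lambda)$ in the norm given by
\begin{equation}\label{Hnorm}
\|w\|_H^2=r\|x+\tfrac1rA^T\lambda\|^2+\delta\|\lambda\|^2 .
\end{equation}
Convergence and an ergodic $O(1/k)$ rate are proved in \cite{HY21} for all $r,\delta>0$.

In \cite[Remark 2.2]{HY21}, $\delta$ is regarded as a device that makes $H$ positive definite,
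and the advice is to fix it at a small value and tune only $r$. This is plausible, because a
larger $\delta$ shortens the dual step. Ma, Cai, Jiang and Han \cite{MCJH} went further in the
same direction and showed that this step can be lengthened by any factor below $4/3$.

The last iterate of \eqref{BALM} can be slow. In the worst case a PPA needs
$\Theta(1/\eps^2)$ iterations to reach residual $\eps$ \cite{GY}. Under an error bound with
constant $E$, it may need $\Theta(E^2)$ iterations to halve the error \cite{BBNPW,AHLL}. For the
closely related ADMM, equal-weight averaging does not give an $O(1/k)$ KKT residual either
\cite{CSYZZ}. The known remedies change the iteration. Halpern anchoring, whose weights
vary with $k$, gives $O(1/\eps)$ \cite{Lie,Kim}, which is optimal for fixed-point iterations
\cite{PR}. Restarts give $O(E)$ iterations per halving \cite{AHLL,LY}, and for two subspaces so
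do suitably relaxed projections \cite{FG}. Accelerated variants of the balanced ALM appear in
\cite{LXZ}, for strongly convex objectives, and in \cite{Fast}.

This paper asks how much can be gained while \eqref{BALM} is left as it is, with constant
parameters and without averaging or restarts. There are three results.

First, $\delta$ can reduce the iteration count to the order of its square root, and no
further. Let $K(r,\delta)$ be the number of iterations that halve the $H$-distance to
$\Omega^*$ from every point of $\Omega$. Then $K(r,\delta)\le8K(r,\delta')^2$ whenever
$\delta\le\delta'$ (Theorem \ref{T-square}). For each large $N$ there is a three-variable
quadratic program with $K(1,1)=O(N)$ and $K(r,\delta)\ge N^2/30$ for all $r>0$ and all
$\delta\le1/N$ (Theorem \ref{T-example}).

Second, the same mechanism can be built into every problem \eqref{P}, by adding variables
that are constrained to be zero. An iteration of \eqref{BALM} on the new problem needs one
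subproblem \eqref{BALM-x} and one dual subproblem whose matrix is a multiple of the original
$H_0$. Given numbers $T_1,\dots,T_J$ with
\begin{equation}\label{sum}
\sum_{j=1}^J\frac{2^j}{T_j}\le1,
\end{equation}
the new problem can be chosen so that the last iterate has relative KKT residual $O(2^{-j})$
after $O(T_j)$ iterations, for every $j$ (Theorem \ref{T-rate}). One prescribed accuracy $\eps$
therefore costs $O(1/\eps)$ iterations. Under an error bound with a known constant $E\ge2$,
another choice gives $O(E\log(1/\eps))$ (Theorem \ref{T-linear}).

Third, condition \eqref{sum} is necessary up to an absolute constant (Theorem
\ref{T-lower}). This holds for all $r$ and $\delta$, and for every reformulation that
recombines the constraints and adds any number of variables with a convex quadratic cost,
provided that it is chosen independently of $\theta$ and $\X$. In this class, the balanced ALM can
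match the order of Halpern's iteration at any one accuracy, but it loses a logarithmic factor
when all accuracies down to that one are required together.

The orders $1/\eps$ and $E\log(1/\eps)$ are those of the methods cited above. To our
knowledge, it is new that the unmodified iteration attains them, and so are the
characterization \eqref{sum} and the sharp bound on the effect of $\delta$. Several ingredients
have precedents. The added variables act as lagging copies of the multiplier. Such copies
have been used to stabilize saddle-point flows \cite{HL,YM} and a nonconvex ALM \cite{ZL}.
Geometric families of anchors occur in recursive regularization \cite{AZ,CL}. Our use of the
Lagrangian to pass from dual to primal dissipation is in the spirit of hypocoercivity
\cite{Vil}, and the lower bound is inspired by Bode's gain--phase relations \cite{Bode}.

Section \ref{S-model} introduces the reformulation, and Section \ref{S-conv} proves the rates.
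Section \ref{S-delta} determines the gain from tuning $\delta$. Section \ref{S-lower} proves the
necessity of \eqref{sum}. Section \ref{S-relax} extends the lower bounds to the relaxed
method, and Section \ref{S-end} concludes.

\section{Model and algorithm}\label{S-model}

The substitution
\begin{equation}\label{scale}
(\theta,r,\delta,\lambda)\ \longmapsto\ (\theta/r,\,1,\,r\delta,\,\lambda/r)
\end{equation}
preserves \eqref{BALM} and multiplies the norm \eqref{Hnorm} by a constant. We therefore take
$r=1$ in Sections \ref{S-model} and \ref{S-conv}.

\subsection{Model}

Let $\Theta$ be the sum of $\theta$ and the indicator function of $\X$, and let $N_\Lambda$ be
the normal cone mapping of $\Lambda$. Then $\Omega^*$ is the set of zeros of the maximal
monotone operator
$$
\M(w)=\bigl(\partial\Theta(x)-A^T\lambda\bigr)\times\bigl(Ax-b+N_\Lambda(\lambda)\bigr).
$$
We measure distances and KKT residuals by the pair of dual norms
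$$
\|w\|_\circ^2=\|x\|^2+\|\lambda\|_{H_0}^2,\qquad
\Res(w)^2=\min\bigl\{\|p\|^2+\|q\|_{H_0^{-1}}^2\bigm|(p,q)\in\M(w)\bigr\}.
$$
Note that $\|w\|_H^2\le2\|w\|_\circ^2$. We put $R=\dist_\circ(w^0,\Omega^*)$, and call
$\Res(w^k)/R$ the relative residual. These quantities always refer to the original problem
\eqref{P}.

Let $B\in\R^{m\times m}$ satisfy $BB^T=H_0$; the Cholesky factor is one choice. Choose
$2\le\rho_1\le\dots\le\rho_J$ and positive $\beta_1,\dots,\beta_J$ with sum $1$. With new
variables $u_j\in\R^m$, consider
\begin{equation}\label{Phat}
\begin{array}{ll}
\min&\displaystyle\theta(x)+\sum_{j=1}^J\frac{\rho_j}2\|u_j\|^2\\[2mm]
\text{s.t.}&\displaystyle Ax+\sum_{j=1}^J\sqrt{\beta_j}\,Bu_j=b\ (\text{or}\ge b),\qquad
\sqrt\delta\,u_j=0\ \ (1\le j\le J),\qquad x\in\X .
\end{array}
\end{equation}
This problem is of the form \eqref{P} and is equivalent to it. We mark its variables and
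matrices with hats. Let $\mu_j$ be the multiplier of $\sqrt\delta u_j=0$, and put
$$
v_j=\sqrt\delta\,\mu_j,\qquad y_j=\sqrt{\beta_j}\,B^T\lambda+v_j,\qquad z_j=u_j+y_j .
$$
Since $\hat A^T\hat\lambda=(A^T\lambda,y_1,\dots,y_J)$, we have
\begin{equation}\label{hatnorms}
\|\hat w\|_{\hat H}^2=\|w\|_H^2+\sum_j\bigl(\|z_j\|^2+\|v_j\|^2\bigr),\qquad
\|\hat\lambda\|_{\hat H_0}^2=\|\lambda\|_{H_0}^2+\sum_j\bigl(\|y_j\|^2+\|v_j\|^2\bigr).
\end{equation}
The set $\hat\Omega^*$ consists of the points with $w\in\Omega^*$ and $u_j=y_j=0$ for all $j$.

\subsection{Algorithm}

Applying \eqref{BALM} to \eqref{Phat} gives the following steps.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm: the balanced ALM for \eqref{Phat}.}
Given $w^0$, the \emph{standard start} is $u_j^0=0$ and
$v_j^0=-\sqrt{\beta_j}B^T\lambda^0$. In iteration $k$, compute $x^{k+1}$ by \eqref{BALM-x}, and then
\begin{align*}
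u_j^{k+1}&=\frac{u_j^k+\sqrt{\beta_j}B^T\lambda^k+v_j^k}{1+\rho_j},\qquad
e_j^{k+1}=2u_j^{k+1}-u_j^k,\\
\lambda^{k+1}&=\arg\min_{\lambda\in\Lambda}\Bigl\{\tfrac34\|\lambda-\lambda^k\|_{H_0}^2
+\lambda^T\Bigl(A(2x^{k+1}-x^k)-b+\tfrac12B\sum_j\sqrt{\beta_j}\,e_j^{k+1}\Bigr)\Bigr\},\\
v_j^{k+1}&=v_j^k-\tfrac12\bigl(e_j^{k+1}+\sqrt{\beta_j}B^T(\lambda^{k+1}-\lambda^k)\bigr).
\end{align*}
\end{minipage}}\end{center}

\begin{remark}
The last two lines result from inserting \eqref{hatnorms} into \eqref{BALM-l} and minimizing
first over the unconstrained variables $v_j$. The remaining dual subproblem has the matrix
$\frac32H_0$. The extra work in an iteration is one product with $B$, one with $B^T$, and
$O(mJ)$ arithmetic operations.
\end{remark}

\begin{remark}
Informally, $-v_j/\sqrt{\beta_j}$ follows $B^T\lambda$ with a delay of order $\rho_j$, and this
damps the oscillations whose period is of that order. The delay is caused by the term
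$\delta\|\mu_j\|^2$ in the metric. Theorem \ref{T-example} shows that the gain can disappear when
the problem is kept and the method is run with a much smaller $\delta$.
\end{remark}

\section{Convergence analysis}\label{S-conv}

We first show that the dual steps of the balanced ALM control its full steps, on any problem.
We then bound the dual steps on \eqref{Phat}.

\subsection{Proximal point characterization}

For any sequence, write $\Delta a^k=a^k-a^{k-1}$. Let $z=x+A^T\lambda$. The optimality
conditions of \eqref{BALM} provide, for $k\ge1$, vectors $g^k\in\partial\Theta(x^k)$ and
$\eta^k\in N_\Lambda(\lambda^k)$ such that
\begin{equation}\label{opt}
g^k-A^T\lambda^k=-\Delta z^k,\qquad Ax^k-b+\eta^k=-A\Delta z^k-\delta\Delta\lambda^k .
\end{equation}
In other words, $-H\Delta w^k\in\M(w^k)$. Hence $w^k$ converges to a point of $\Omega^*$; see
\cite[Theorem 1]{Roc} or \cite[Theorem 3.4]{HY21}. Fix $w^*\in\Omega^*$, and let
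$$
g^*=A^T\lambda^*\in\partial\Theta(x^*),\quad \eta^*=b-Ax^*\in N_\Lambda(\lambda^*),\quad
D_k=\|w^k-w^*\|_H^2,\quad G_k=\|\Delta w^k\|_H^2 .
$$

\subsection{Contraction}

The monotonicity of $D_k$ and $G_k$ is standard \cite{HY21,HY15}. We need the terms that are
usually discarded in its proof.

\begin{lemma}\label{L-contr}
For $k\ge1$ and $k\ge2$, respectively,
\begin{align}
D_{k-1}-D_k&=G_k+2(x^k-x^*)^T(g^k-g^*)+2(\lambda^k-\lambda^*)^T(\eta^k-\eta^*),\label{Ddec}\\
G_{k-1}-G_k&=\|\Delta^2w^k\|_H^2+2(\Delta x^k)^T\Delta g^k+2(\Delta\lambda^k)^T\Delta\eta^k .
\label{Gdec}
\end{align}
Every term on the right-hand sides is nonnegative.
\end{lemma}

\begin{proof}
Use $\|a-\Delta a\|_H^2-\|a\|_H^2=\|\Delta a\|_H^2-2a^TH\Delta a$ with $a=w^k-w^*$ and with
$a=\Delta w^k$. Substitute \eqref{opt} for $-H\Delta w^k$ and $-H\Delta w^{k-1}$. The terms
that contain $A$ cancel by skew-symmetry. The signs follow from the monotonicity of
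$\partial\Theta$ and $N_\Lambda$.
\end{proof}

The next estimate is obtained by following the Lagrangian along the iterates.

\begin{theorem}\label{T-dual}
For the balanced ALM with $r=1$ on any problem \eqref{P}, and for every $l\ge1$,
\begin{equation}\label{dualcontrol}
\sum_{k>l}G_k\le2\sqrt{G_lD_{l-1}}+G_l+7\sum_{k>l}\|\Delta\lambda^k\|_{H_0}^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $L_k=L(x^k,\lambda^k)$, let $L^*$ be the saddle value, and let $k\ge2$. By \eqref{opt},
$g^k-A^T\lambda^{k-1}=-\Delta x^k$. Convexity and \eqref{opt} give
\begin{align*}
L_k-L_{k-1}&\le(g^k-A^T\lambda^{k-1})^T\Delta x^k-(\Delta\lambda^k)^T(Ax^k-b)\\
&=-\|\Delta x^k\|^2+(A^T\Delta\lambda^k)^T\Delta z^k+\delta\|\Delta\lambda^k\|^2
+(\Delta\lambda^k)^T\eta^k .
\end{align*}
Since $\eta^{k-1}\in N_\Lambda(\lambda^{k-1})$, we have $(\Delta\lambda^k)^T\eta^{k-1}\le0$. Hence
the last term is at most $(\Delta\lambda^k)^T\Delta\eta^k\le\frac12(G_{k-1}-G_k)$, by
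\eqref{Gdec}. With $d=A^T\Delta\lambda^k$ we have $\Delta x^k=\Delta z^k-d$, so the first two
terms equal
$$
-\|\Delta z^k\|^2+3d^T\Delta z^k-\|d\|^2\le-\tfrac12\|\Delta z^k\|^2+\tfrac72\|d\|^2 .
$$
Because $G_k=\|\Delta z^k\|^2+\delta\|\Delta\lambda^k\|^2$, it follows that
$$
G_k\le2(L_{k-1}-L_k)+(G_{k-1}-G_k)+7\|\Delta\lambda^k\|_{H_0}^2 .
$$
We sum this over $k>l$ and use $L_k\to L^*$. It remains to bound $L_l-L^*$. The proximity
operator of $\Theta$ maps $z^{l-1}$ to $x^l$ and $z^*$ to $x^*$, so
$\|x^l-x^*\|\le\|z^{l-1}-z^*\|\le\sqrt{D_{l-1}}$. Therefore
$$
L_l\le L(x^*,\lambda^l)+(g^l-A^T\lambda^l)^T(x^l-x^*)\le L^*+\sqrt{G_lD_{l-1}},
$$
which proves \eqref{dualcontrol}.
\end{proof}

For the remainder of this section the method is applied to \eqref{Phat}. Accordingly,
$D_k=\|\hat w^k-\hat w^*\|_{\hat H}^2$ and $G_k=\|\Delta\hat w^k\|_{\hat H}^2$. The rows of
\eqref{opt} that belong to $u_i$ and $\mu_i$ read
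\begin{equation}\label{optu}
\rho_iu_i^k-y_i^k=-\Delta z_i^k,\qquad u_i^k=-\Delta z_i^k-\Delta v_i^k .
\end{equation}

\begin{theorem}\label{T-key}
For the balanced ALM on \eqref{Phat}, from any starting point, and for all
$\hat w^*\in\hat\Omega^*$, $1\le j\le J$ and $l,t\ge1$,
\begin{equation}\label{key}
t\,G_{l+t}\le\sum_{k>l}G_k\le\frac{200}{\beta_j}\Bigl(\rho_jG_l+\frac{D_{l-1}}{\rho_j}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality holds because $G_k$ is nonincreasing. For the second, fix $k\ge2$, omit
the superscript $k$, and put
$$
\Phi_k=\rho_j(G_{k-1}-G_k)+(D_{k-1}-D_k)/\rho_j .
$$
The gradient of the objective with respect to $u_i$ is $\rho_iu_i$. So Lemma \ref{L-contr} gives
$$
D_{k-1}-D_k\ge\sum_i2\rho_i\|u_i\|^2,\qquad
G_{k-1}-G_k\ge\sum_i\bigl(\|\Delta^2z_i\|^2+2\rho_i\|\Delta u_i\|^2\bigr).
$$
By \eqref{optu}, $\Delta y_i=\Delta^2z_i+\rho_i\Delta u_i$. The Cauchy--Schwarz inequality yields
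$$
\|\Delta y_i\|^2\le(1+\rho_i/2)\bigl(\|\Delta^2z_i\|^2+2\rho_i\|\Delta u_i\|^2\bigr).
$$
Also $e_i=u_i+\Delta u_i$, so $\|e_i\|^2\le2\|u_i\|^2+2\|\Delta u_i\|^2$. The numbers $\rho_i$
are nondecreasing and at least $2$. Hence
\begin{equation}\label{twosides}
\sum_{i\le j}\|\Delta y_i\|^2\le\Phi_k,\qquad\sum_{i\ge j}\|e_i\|^2\le\Phi_k .
\end{equation}
The second equation of \eqref{optu} and the definition of $y_i$ say that
\begin{equation}\label{pm}
\Delta y_i+\Delta v_i=-e_i,\qquad\Delta y_i-\Delta v_i=\sqrt{\beta_i}B^T\Delta\lambda .
\end{equation}
Thus $\sqrt{\beta_i}B^T\Delta\lambda=2\Delta y_i+e_i$. For $i=j$, this and \eqref{twosides} give
$\beta_j\|\Delta\lambda\|_{H_0}^2\le9\Phi_k$. For $i<j$, it gives
$\|e_i\|^2\le2\beta_i\|\Delta\lambda\|_{H_0}^2+8\|\Delta y_i\|^2$. By \eqref{hatnorms}, \eqref{pm}
and the parallelogram law,
$$
\|\Delta\hat\lambda\|_{\hat H_0}^2=\frac32\|\Delta\lambda\|_{H_0}^2+\frac12\sum_i\|e_i\|^2
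\le\frac52\|\Delta\lambda\|_{H_0}^2+\frac92\Phi_k\le\frac{27}{\beta_j}\Phi_k .
$$
Now apply Theorem \ref{T-dual} to \eqref{Phat}. Each of $\sum_{k>l}\Phi_k$, $G_l$ and
$2\sqrt{G_lD_{l-1}}$ is at most $\rho_jG_l+D_{l-1}/\rho_j$. Since $7\cdot27+2\le200$, we obtain
\eqref{key}.
\end{proof}

\subsection{Convergence rate}

The following lemma relates $G_k$ and $D_0$ to the original problem.

\begin{lemma}\label{L-res}
For $k\ge1$ we have $\Res(w^k)^2\le3G_k$. For the standard start, $\hat w^*$ can be chosen
so that $G_1\le D_0\le3R^2$.
\end{lemma}

\begin{proof}
Take the rows of \eqref{opt} for \eqref{Phat} that belong to $x$ and $\lambda$, and use
$u_i^k+\Delta z_i^k=-\Delta v_i^k$. They show that $(p,q)\in\M(w^k)$ for
$$
p=-\Delta z^k,\qquad
q=-A\Delta z^k-\delta\Delta\lambda^k+\sum_i\sqrt{\beta_i}B\Delta v_i^k .
$$
Here $q=Y\xi$, where $Y=(A,\sqrt\delta I,\sqrt{\beta_1}B,\dots,\sqrt{\beta_J}B)$ and
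$\|\xi\|^2\le G_k$. Since $YY^T=2H_0$, we get $\|q\|_{H_0^{-1}}^2\le2G_k$. Also $\|p\|^2\le G_k$.

For the standard start, $z_i^0=0$ and $v_i^0-v_i^*=-\sqrt{\beta_i}B^T(\lambda^0-\lambda^*)$. Hence
$D_0=\|w^0-w^*\|_H^2+\|\lambda^0-\lambda^*\|_{H_0}^2\le3\|w^0-w^*\|_\circ^2$. Finally,
$G_1\le D_0$ by \eqref{Ddec}.
\end{proof}

In the next theorem, $T_j=\infty$ means that nothing is required at accuracy $2^{-j}$.

\begin{theorem}\label{T-rate}
Let $T_1,\dots,T_J\in(0,\infty]$ satisfy \eqref{sum}, with $T_J<\infty$. Put
$$
\rho_i=2^i,\qquad\beta_i=c\sum_{j=i}^J\frac{2^{(i+j)/2}}{T_j},
$$
where $c$ is chosen so that $\sum_i\beta_i=1$. For every problem \eqref{P} with a saddle point
and every $\delta>0$, the balanced ALM on \eqref{Phat} with the standard start satisfies
$$
\Res(w^k)\le3\cdot2^{-j}R\qquad\text{for all }1\le j\le J\text{ and }k\ge12000\,T_j .
$$
\end{theorem}

\begin{proof}
Choose $\hat w^*$ as in Lemma \ref{L-res}. If $G_l\le4^{1-i}D_0$, then \eqref{key} with the index
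$i$ gives $tG_{l+t}\le1000\cdot2^{-i}D_0/\beta_i$. So $G_{l+t}\le4^{-i}D_0$ for
$t=\lceil1000\cdot2^i/\beta_i\rceil$. By induction from $G_1\le D_0$,
$$
G_k\le4^{-j}D_0\qquad\text{for all }k\ge1+1001\sum_{i\le j}2^i/\beta_i .
$$
Note that $\sum_{i\le j}2^{(i-j)/2}\le2+\sqrt2$. Together with \eqref{sum}, this gives
$1/c\le2+\sqrt2$. Since $\beta_i\ge c\,2^{(i+j)/2}/T_j$ for $i\le j$, it also gives
$$
\sum_{i\le j}\frac{2^i}{\beta_i}\le\frac{T_j}c\sum_{i\le j}2^{(i-j)/2}\le(2+\sqrt2)^2T_j\le11.7\,T_j .
$$
As $T_j\ge2$, the assertion follows from Lemma \ref{L-res}.
\end{proof}

\begin{remark}\label{R-choices}
Let $0<\eps<1$ and $J=\lceil\log_2(3/\eps)\rceil$. Three choices are of interest.
\begin{enumerate}
\item[(i)] With $T_J=2^J$ and all other $T_j$ infinite, the relative residual is at most $\eps$
after $O(1/\eps)$ iterations.
\item[(ii)] With $T_j=J2^j$, it is at most $\max\{72000J/k,\eps\}$ for every $k\ge1$.
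\item[(iii)] With $T_j$ a suitable multiple of $j^a2^j$, where $a>1$, every accuracy
$\eps'\in[\eps,\frac12]$ is reached after $O(\log^a(1/\eps')/\eps')$ iterations. The constant
depends only on $a$.
\end{enumerate}
In each case $w^k$ still converges to an exact saddle point of \eqref{P}.
\end{remark}

\subsection{Linear convergence}

Under an error bound, one added block is enough.

\begin{theorem}\label{T-linear}
Let $J=1$ and $\rho=\rho_1\ge\max\{2,E\}$. Suppose that the iterates of the balanced ALM on
\eqref{Phat} satisfy
\begin{equation}\label{EB}
\dist_\circ(w^k,\Omega^*)\le E\Res(w^k)\qquad(k\ge1).
\end{equation}
Put $t=\lceil31000\rho\rceil$. Then, from any starting point and for all $l\ge1$,
\begin{equation}\label{lin}
\dist_{\hat H}(\hat w^l,\hat\Omega^*)^2\le31\rho^2G_l,\qquad G_{l+t}\le G_l/4 .
\end{equation}
For the standard start, $\Res(w^k)\le3R\cdot2^{-\lfloor(k-1)/t\rfloor}$ for all $k\ge1$.
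\end{theorem}

\begin{proof}
Let $w^*$ be the point of $\Omega^*$ nearest to $w^l$ in $\|\cdot\|_\circ$, and let $\hat w^*$ be its extension to
$\hat\Omega^*$. By \eqref{EB} and Lemma \ref{L-res}, $\|w^l-w^*\|_\circ\le\rho\sqrt{3G_l}$. By
\eqref{optu} and $\rho\ge2$,
$$
\|u_1^l\|\le\sqrt{2G_l},\qquad\|y_1^l\|\le2\rho\sqrt{G_l},\qquad\|z_1^l\|\le3\rho\sqrt{G_l}.
$$
Moreover, $\|v_1^l-v_1^*\|=\|y_1^l-B^T(\lambda^l-\lambda^*)\|\le4\rho\sqrt{G_l}$. Hence
\eqref{hatnorms} gives $D_l\le(6+9+16)\rho^2G_l$, and
$D_{l-1}\le(\sqrt{D_l}+\sqrt{G_l})^2\le37\rho^2G_l$. Now \eqref{key} gives
$tG_{l+t}\le7600\rho G_l$, which proves \eqref{lin}. The last assertion follows from Lemma
\ref{L-res}.
\end{proof}

\begin{remark}
For linear and convex quadratic programs, $\M$ is polyhedral, so an error bound holds on every
bounded set \cite{Rob}. With the standard start, $\|w^k-w^*\|_H^2\le3R^2$ for every $\rho$. Thus
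$E$ can be chosen before $\rho$.
\end{remark}

\section{The gain from tuning $\delta$}\label{S-delta}

In this section the problem is fixed and the parameters vary. Let $K(r,\delta)$ be the least
$k\ge1$ such that
$$
\dist_H(w^k,\Omega^*)\le\tfrac12\dist_H(w^0,\Omega^*)\qquad\text{for all }w^0\in\Omega,
$$
where $H$ is the matrix belonging to $(r,\delta)$. If there is no such $k$, put
$K(r,\delta)=\infty$.

\subsection{Model}

Our lower bounds use the classical example of two lines in the plane. For
$0<\varphi<\pi/2$, consider
\begin{equation}\label{lines}
\min\{0\mid x_2=0,\ x\in\X_\varphi\},\qquad
\X_\varphi=\{\xi(\cos\varphi,\sin\varphi)\mid\xi\in\R\}.
\end{equation}
Here $A=(0,1)$, $b=0$ and $\Omega^*=\{0\}$. Put $\gamma=\sin\varphi$. For $r=1$ and $w\in\Omega$,
\begin{equation}\label{linesEB}
\Res(w)^2=\gamma^2\Bigl(\lambda^2+\frac{\xi^2}{1+\delta}\Bigr)=\frac{\|w\|_\circ^2}{E^2},
\qquad\text{where }E=\frac{\sqrt{1+\delta}}\gamma .
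\end{equation}
For comparison with Section \ref{S-conv}, we recall the behavior of the method without
reformulation; see also \cite{BBNPW,GY}.

\begin{proposition}
On \eqref{lines}, with $r=1$ and $w^0\in\Omega$, we have
$\|w^k\|_H^2=(1-E^{-2})^k\|w^0\|_H^2$. For each integer $k>1+\delta$, some $\varphi$ and
$w^0$ with $R=1$ give $\Res(w^k)\ge1/(3\sqrt k)$.
\end{proposition}

\begin{proof}
In the coordinates $(\xi,\lambda)$, the iteration is $w^k=(I+H^{-1}M)^{-1}w^{k-1}$ with
$$
H=\begin{pmatrix}1&\gamma\\\gamma&1+\delta\end{pmatrix},\qquad
M=\begin{pmatrix}0&-\gamma\\\gamma&0\end{pmatrix}.
$$
The matrix $H^{-1}M$ is skew-adjoint in the $H$-inner product and has determinant
$1/(E^2-1)$. This gives the identity. For the inequality, take $(\xi^0,\lambda^0)=(1,0)$ and
$E^2=k$, and use \eqref{linesEB}, $\|w\|_H^2\le2\|w\|_\circ^2$ and $(1-1/k)^k\ge1/4$.
\end{proof}

\subsection{The gain is at most quadratic}

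The proof of the next theorem uses the familiar equivalence between linear convergence and
error bounds.

\begin{theorem}\label{T-square}
For every problem \eqref{P} with a saddle point, every $r>0$ and $0<\delta\le\delta'$,
$$
K(r,\delta)\le8K(r,\delta')^2 .
$$
\end{theorem}

\begin{proof}
By \eqref{scale}, we may take $r=1$. Let $H'\succeq H$ belong to $\delta'$, and assume that
$K=K(r,\delta')$ is finite. Take $\bar w^0\in\Omega$ and $p\in\M(\bar w^0)$, and run the method
with $\delta'$ from $\bar w^0$. Since $H'(\bar w^0-\bar w^1)\in\M(\bar w^1)$, monotonicity gives
$\|\bar w^0-\bar w^1\|_{H'}\le\|p\|_{H'^{-1}}$. By \eqref{Gdec}, the later steps are no longer
than the first. Hence
$$
\dist_{H'}(\bar w^0,\Omega^*)\le K\|p\|_{H'^{-1}}+\tfrac12\dist_{H'}(\bar w^0,\Omega^*).
$$
As $H\preceq H'$, it follows that $\dist_H(\bar w^0,\Omega^*)\le2K\|p\|_{H^{-1}}$.

Now let $w^k$ be generated with $\delta$, and take $\bar w^0=w^k$ and $p=-H\Delta w^k$. Then
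$\dist_H(w^k,\Omega^*)^2\le4K^2G_k$, and \eqref{Ddec} yields
$$
\Bigl(1+\frac1{4K^2}\Bigr)\dist_H(w^k,\Omega^*)^2\le\dist_H(w^{k-1},\Omega^*)^2 .
$$
Since $(1+1/(4K^2))^{8K^2}\ge4$, the assertion follows.
\end{proof}

\subsection{The quadratic gain is attained}

For an integer $N\ge100$, consider the problem
\begin{equation}\label{example}
\min\Bigl\{\frac N2u^2\Bigm|x_2+\sqrt2\,u=0,\ u=0,\ x\in\X_\varphi\Bigr\},\qquad
\gamma=\sin\varphi=\frac{\sqrt2}N .
\end{equation}
Its constraint matrix has full row rank and does not depend on $N$.

\begin{theorem}\label{T-example}
For the problem \eqref{example}, $K(1,1)\le5\cdot10^5N$, whereas
\begin{equation}\label{slow}
K(r,\delta)\ge\frac{N^2}{15(1+N\delta)}\qquad\text{for all }r>0\text{ and }0<\delta\le\frac1{100}.
\end{equation}
\end{theorem}

\begin{proof}
The iteration is a linear map $S$ on the four-dimensional space of points
$(\xi,u,\lambda,\mu)$. The only saddle point is $0$, and $\|S\|\le1$ in the norm \eqref{Hnorm} of
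this problem.

Let $r=\delta=1$. Then \eqref{example} is the reformulation \eqref{Phat} of \eqref{lines} with
$J=1$ and $\rho=N$, and \eqref{linesEB} gives $E=N$. By \eqref{lin}, the spectral radius of $S^t$
is at most $1/2$ for $t=31000N$. So $S^{4t}$ has norm at most $1$ and spectral radius at most
$1/16$. The Cayley--Hamilton theorem for $S^{4t}$ gives $\|S^{16t}\|\le(17/16)^4-1<1/2$. This proves the
first bound.

For general $(r,\delta)$ we apply \eqref{scale}, and put $\bar\rho=N/r$, $\bar\delta=r\delta$
and $\tau=\bar\rho\bar\delta=N\delta$. By \eqref{opt}, $1/(1-p)$ is an eigenvalue of $S$ whenever
$p\ne1$ is a zero of
$$
\chi(p)=\det\begin{pmatrix}\diag(p,\,p+\bar\rho)&-(1-p)Y^T\\
(1+p)Y&p\bigl(\diag(1+\bar\delta,\,\bar\delta)+cc^T\bigr)\end{pmatrix},\qquad
Y=\begin{pmatrix}\gamma&\sqrt2\\0&1\end{pmatrix},\quad c=\begin{pmatrix}\sqrt2\\1\end{pmatrix}.
$$
Let $m_0=1+\bar\delta-\gamma^2$ and $m_1=m_0+2\bar\delta$. The Schur complement of the upper left
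block is
$$
\diag\Bigl(\frac{\gamma^2+m_0p^2}p,\ \bar\delta p\Bigr)+\frac{1+\bar\rho p}{p+\bar\rho}\,cc^T ,
$$
and therefore
\begin{equation}\label{chi}
\chi(p)=(1+\bar\rho p)(\gamma^2+m_1p^2)+(\tau p+\bar\delta p^2)(\gamma^2+m_0p^2).
\end{equation}
Put $\omega=\gamma/\sqrt{m_1}$ and $\kappa=4(1+\tau)\gamma$. Our assumptions imply
$\kappa\le1/4$, $\omega\le1.01\gamma$ and $\bar\delta\omega^2\le\gamma^2/3$. On the circle
$|p-i\omega|=\kappa\omega$ we have $|p|\le5\omega/4$, and
\begin{gather*}
|1+\bar\rho p|\ge\frac{|\im p|}{|p|}\ge\frac35,\qquad
|\gamma^2+m_1p^2|=m_1|p-i\omega|\,|p+i\omega|\ge\frac74\kappa\gamma^2,\\
|\tau p+\bar\delta p^2|\le1.3(1+\tau)\gamma,\qquad|\gamma^2+m_0p^2|\le2.6\gamma^2 .
\end{gather*}
Thus the first term of \eqref{chi} has modulus larger than $\kappa\gamma^2$ on the circle, and
the second has modulus smaller than $\kappa\gamma^2$. The first term vanishes at $i\omega$. By
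Rouch\'e's theorem, $\chi$ has a zero $p$ inside the circle. With $\vartheta=(1+N\delta)/N^2$,
this zero satisfies
\begin{equation}\label{root}
|p-i\omega|\le\kappa\omega\le8.1\vartheta,\qquad
|1-p|\le1+\omega^2/2+\kappa\omega\le1+10\vartheta .
\end{equation}
Hence $\|S^k\|\ge e^{-10\vartheta k}$, and $K(r,\delta)\ge\ln2/(10\vartheta)\ge1/(15\vartheta)$.
\end{proof}

\begin{remark}
Multiplying the constraints by $a>0$ has the same effect as dividing $\delta$ by $a^2$. So for
any value of $\delta$ fixed in advance, there is a rescaled copy of \eqref{example} on which
this value needs $N^2/30$ or more iterations for every $r$, while a tuned value needs $O(N)$.
\end{remark}

\begin{remark}
The constant $5\cdot10^5$ is very pessimistic. For $r=\delta=1$, the polynomial $N^2\chi(q/N)$
tends to $2(3q^3+2q^2+2q+1)$ as $N\to\infty$. Its zeros show that the spectral radius of $S$ is about
$1-0.057/N$ for large $N$.
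\end{remark}

\section{A lower bound for quadratic reformulations}\label{S-lower}

We now show that a different choice of added variables, or of $r$ and $\delta$, cannot improve
Theorem \ref{T-rate} by more than a constant factor.

\subsection{Model}

For equality constraints, \eqref{Phat} is a special case of
\begin{equation}\label{general}
\min\bigl\{\theta(x)+\tfrac12u^TQu\bigm|W(Ax-b)+Uu=0,\ x\in\X\bigr\},
\end{equation}
where $Q\succeq0$, $W$ and $U$ are matrices of any compatible finite sizes. We fix these
matrices and $r,\delta>0$, and take $(\theta,\X,A,b)$ from \eqref{lines}. Only the angle $\varphi$
varies. The balanced ALM for \eqref{general} starts from $x^0=(1,0)$, with $u^0=0$ and all
multipliers zero. Thus $R=1$, and the constraint violation of $x^k$ is $|Ax^k-b|=|x_2^k|$. By
\eqref{scale} we may again assume $r=1$.

Put $\sigma=\tan\varphi$, so that $x_2^k=\sigma x_1^k$ for $k\ge1$. The origin is a saddle point
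of \eqref{general}. As in the proof of Theorem \ref{T-dual}, this gives
\begin{equation}\label{bounded}
|x_1^k|\le\sqrt{D_{k-1}}\le\sqrt{D_0}=1 .
\end{equation}
Hence $f_\sigma(\zeta)=\sum_{k\ge0}x_1^{k+1}\zeta^k$ is analytic in the unit disk.

\subsection{A positive real function}

The next lemma shows that a single probability measure describes the iterates for all angles.

\begin{lemma}\label{L-PR}
There is a probability measure $\nu$ on $[0,\infty]$, independent of $\sigma$, such that
\begin{equation}\label{herglotz}
P(s)=\int\frac{s(1+\omega^2)}{s^2+\omega^2}\,d\nu(\omega)\qquad(\re s>0)
\end{equation}
satisfies, for every $\sigma>0$,
\begin{equation}\label{transfer}
(1-\zeta)f_\sigma(\zeta)\bigl(1+\sigma^2P(s)^2\bigr)=1,\qquad\text{where }\zeta=\frac{1-s}{1+s}.
\end{equation}
The integrand in \eqref{herglotz} is read as $s$ when $\omega=\infty$.
\end{lemma}

\begin{proof}
Denote the multiplier of \eqref{general} by $\lambda$. The vector $(x_2^k,u^k,\lambda^k)$ is zero
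for $k=0$. Its next value is a linear function of its current value and of $x_2^{k+1}$, with
coefficients independent of $k$ and $\sigma$. Therefore
$$
x_2^k+W^T\lambda^k=\sum_{i=1}^kh_{k-i}\,x_2^i ,
$$
where $h(\zeta)=\sum_{i\ge0}h_i\zeta^i$ is a real rational function independent of $\sigma$. The
point $x^{k+1}$ is the projection of $(x_1^k,\,x_2^k+W^T\lambda^k)$ onto the line spanned by
$(1,\sigma)$. Thus
$$
x_1^{k+1}-x_1^k+\sigma^2\Bigl(x_1^{k+1}-\sum_{i=1}^kh_{k-i}\,x_1^i\Bigr)=0\qquad(k\ge0).
$$
Multiplying by $\zeta^k$ and summing gives
\begin{equation}\label{Psi}
(1-\zeta)f_\sigma(\zeta)\bigl(1+\sigma^2\Psi(\zeta)\bigr)=1,\qquad
\Psi(\zeta)=\frac{1-\zeta h(\zeta)}{1-\zeta}.
\end{equation}
This holds near $0$, and hence in the whole disk as an identity of meromorphic functions.

Since $f_\sigma$ has no pole in the disk for any $\sigma>0$, the function $\Psi$ takes no value
in $(-\infty,0)$ there. Also $\Psi(0)=1$. By the open mapping theorem, $\Psi$ has no zero or
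pole in the disk either. So its principal square root is analytic, has positive real part, is
real on $(-1,1)$, and equals $1$ at $0$. By the Herglotz representation \cite[Chapter I]{Gar}, every such
function has the form
$$
\int_{[0,\pi]}\frac{1-\zeta^2}{1-2\zeta\cos t+\zeta^2}\,d\nu(t)
$$
with a probability measure $\nu$. The substitutions $\zeta=(1-s)/(1+s)$ and $\omega=\tan(t/2)$
turn this into \eqref{herglotz}.
\end{proof}

By \eqref{herglotz}, the function $V(a)=aP(a)$ is positive and nondecreasing for $a>0$, and $V(1)=1$.
We shall show that the requirement at accuracy $2^{-j}$ forces an increase of $V$ of order
$2^j/T_j$, and that these increases occur on disjoint intervals. The next lemma describes $P$ at a scale where $V$ is
almost constant.

\begin{lemma}\label{L-flat}
Let $0<d\le a$, and suppose that $\kappa=V(2a)/V(a)-1$ is at most $10^{-5}$. Then there is a
point $s=d+iy$ with $2a\le y\le3a$ such that
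$$
|P(s)|\le3P(a),\qquad\frac{\re P(s)}{|P(s)|}\le16\,\frac da+52800\,\kappa .
$$
\end{lemma}

\begin{proof}
Write $P=P_0+P_1$, where $P_0$ is the integral over $[0,a]$ and $P_1$ the integral over
$(a,\infty]$. Replacing $a$ by $2a$ multiplies the integrand of $V(a)$ by
$1+3\omega^2/(4a^2+\omega^2)$, which is at least $8/5$ for $\omega>a$. Hence
$P_1(a)\le\frac53\kappa P(a)$. Since $P_1(t)/t$ is nonincreasing for $t>0$, we also have
$P_1(a+d)\le2P_1(a)$.

The function $\re\sqrt{P_1}$ is nonnegative and harmonic in the right half-plane, and it is at
least $\sqrt{|P_1|/2}$. A nonnegative harmonic function dominates the Poisson integral of its
values on the line $\re s=d$. Evaluating at $a+d$ gives
$$
\sqrt{P_1(a+d)}\ge\frac1\pi\int_{2a}^{3a}\frac{a\,\re\sqrt{P_1(d+iy)}}{a^2+y^2}\,dy
\ge\frac1{10\pi}\min_{2a\le y\le3a}\sqrt{|P_1(d+iy)|/2}.
$$
At a minimizing point $s=d+iy$ we thus have $|P_1(s)|\le400\pi^2P_1(a)\le6600\kappa P(a)$.

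Next let $c=\int_{[0,a]}(1+\omega^2)\,d\nu$, so that $c/(2a)\le P_0(a)\le c/a$. For
$\omega\le a$, the number $s/(s^2+\omega^2)$ is the mean of the two numbers $1/(d+it)$ with
$t=y\pm\omega\in[a,4a]$. Each has modulus at most $1/a$, real part at most $d/a^2$, and
imaginary part at most $-1/(5a)$. Consequently
$$
\tfrac15P_0(a)\le|P_0(s)|\le2P_0(a),\qquad\re P_0(s)\le2\,\frac da\,P_0(a).
$$
As $\kappa\le10^{-5}$, we have $P_0(a)\ge0.99P(a)$ and $|P_1(s)|\le0.066P(a)$. It follows that
$P(a)/8\le|P(s)|\le3P(a)$ and $\re P(s)\le(2d/a+6600\kappa)P(a)$. This proves the lemma.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{T-lower}
Fix $Q\succeq0$, $W$, $U$ and $r,\delta>0$, and run the balanced ALM on the reformulation
\eqref{general} of \eqref{lines} from the starting point above. Suppose that numbers
$T_j\in[1,\infty]$, $j\ge1$, satisfy
\begin{equation}\label{deadline}
|Ax^k-b|\le2^{-j}\qquad\text{for all }k\ge T_j\text{ and all }\varphi\in(0,\pi/2).
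\end{equation}
Then $\sum_j2^j/T_j\le C_0$ for an absolute constant $C_0$. One may take $C_0=5\cdot10^{11}$.
\end{theorem}

\begin{proof}
The indices $j\le13$ contribute less than $2^{14}$. Fix $j\ge14$ with $T_j<\infty$, and put
$d_j=2^{-10}/T_j$. We first prove that
\begin{equation}\label{angle}
\frac{\re P(s)}{|P(s)|}\ge128\,\frac{\re s}{|s|}\qquad\text{if }\ |s|\le1,\quad0<\re s\le d_j,
\quad|P(s)|\le2^{j-10}.
\end{equation}
Take $\sigma=1/|P(s)|\ge2^{10-j}$. By \eqref{deadline}, $|x_1^k|\le2^{-10}$ for $k\ge T_j$.
Together with \eqref{bounded}, this gives $|f_\sigma(\zeta)|\le T_j+2^{-10}/(1-|\zeta|)$. For
$\zeta=(1-s)/(1+s)$ we have
$$
|1-\zeta|=\frac{2|s|}{|1+s|},\qquad1-|\zeta|\ge\frac{2\re s}{|1+s|^2},\qquad1\le|1+s|\le2 .
$$
Therefore
$$
|(1-\zeta)f_\sigma(\zeta)|\le2|s|T_j+2^{-9}\frac{|s|}{\re s}\le2^{-8}\frac{|s|}{\re s}.
$$
By the choice of $\sigma$, $|1+\sigma^2P(s)^2|=2\re P(s)/|P(s)|$. So \eqref{transfer} implies
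\eqref{angle}.

For real $s$, the inequality in \eqref{angle} would read $1\ge128$. Hence $P(d_j)>2^{j-10}$.
Since $P(1)=1$, there is a largest $a_j\in(d_j,1)$ with
$$
P(a_j)=2^{j-12}.
$$
From $V(a_j)\le1$ we get $a_j\le1/4$. Let $\kappa_j=V(2a_j)/V(a_j)-1$. We claim that
$\kappa_j\ge10^{-5}d_j/a_j$. This is clear if $\kappa_j>10^{-5}$. Otherwise, Lemma \ref{L-flat}
provides a point $s$ with $\re s=d_j$, $|s|\le4a_j\le1$ and $|P(s)|\le2^{j-10}$. At this point,
\eqref{angle} and the lemma give
$$
32\,\frac{d_j}{a_j}\le16\,\frac{d_j}{a_j}+52800\,\kappa_j ,
$$
and the claim follows. Thus
\begin{equation}\label{increment}
V(2a_j)-V(a_j)=\kappa_ja_jP(a_j)\ge10^{-5}\,2^{-22}\,\frac{2^j}{T_j}.
\end{equation}

Finally, let $j'>j$ with $T_{j'}<\infty$. Since $P(a_{j'})>2^{j-12}>P(1)$, the maximality of
$a_j$ gives $a_{j'}<a_j$. Then $V(a_{j'})\le V(a_j)$ gives $2a_{j'}\le a_j$. So the intervals
$(a_j,2a_j)$ are disjoint subsets of $(0,1)$, and the left-hand sides of \eqref{increment} add
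up to at most $V(1)=1$. Hence $\sum_j2^j/T_j\le2^{14}+2^{22}10^5\le C_0$.
\end{proof}

\begin{remark}
For $r=\delta=1$ we have $|Ax^k-b|\le\sqrt2\Res(w^k)$ on \eqref{lines}. Suppose that
$T_1,\dots,T_J$ satisfy \eqref{sum}, and apply Theorem \ref{T-rate} with $8T_j$ assigned to the
index $j+3$. This yields \eqref{deadline} with $T_j$ replaced by $96000\,T_j$. So Theorems
\ref{T-rate} and \ref{T-lower} determine the attainable finite sequences $(T_j)$ up to an
absolute factor.
\end{remark}

\begin{remark}
Suppose that $|Ax^k-b|\le\max\{C/k,\eps\}$ for all $k\ge1$ and all $\varphi$, where $C\ge1$.
Taking $T_j=C2^j$ for $2^{-j}\ge\eps$ gives $C\ge\lfloor\log_2(1/\eps)\rfloor/C_0$. Thus the
factor $J$ in Remark \ref{R-choices}(ii) has the optimal order. Likewise, since $\sum_j1/j$
diverges, Remark \ref{R-choices}(iii) fails for $a=1$.
\end{remark}

\section{Relaxed versions}\label{S-relax}

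In \cite[Section 6]{HY21}, the output of \eqref{BALM} is used as a predictor $\tilde w^k$, and
$w^{k+1}=w^k-\alpha(w^k-\tilde w^k)$ with a constant $\alpha\in(0,2)$. Both lower bounds extend
to this method.

In Theorem \ref{T-example}, the eigenvalue $1/(1-p)$ becomes $(1-(1-\alpha)p)/(1-p)$. By
\eqref{root} and $\vartheta\le2\cdot10^{-4}$, its modulus is at least
$(1-8.1\vartheta)/(1+10\vartheta)\ge e^{-20\vartheta}$. Hence \eqref{slow} holds for every
$\alpha\in(0,2)$, with $30$ in place of $15$.

Theorem \ref{T-lower} holds with $\tilde x^{k-1}$ in place of $x^k$. The relaxed iterates do not
increase $D_k$ \cite[Section 6]{HY21}, so $|\tilde x_1^k|\le1$. Let
$f_\sigma(\zeta)=\sum_{k\ge0}\tilde x_1^k\zeta^k$. The relaxation step gives
$$
\sum_{k\ge0}(\tilde x_1^k-x_1^k)\zeta^k=\frac{(1-\zeta)f_\sigma(\zeta)-1}{1-(1-\alpha)\zeta}.
$$
The argument of Lemma \ref{L-PR} then leads to the identity in \eqref{Psi} with
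$\Psi(\zeta)=(1-(1-\alpha)\zeta)(1-\zeta h(\zeta))/(1-\zeta)$, where $h$ is again a real rational
function, analytic at $0$ and independent of $\sigma$. Since $\Psi(0)=1$, the rest of the proof is unchanged.

\section{Conclusions}\label{S-end}

The parameter $\delta$ of the balanced ALM can have a large effect on its speed. A small value
can square the number of iterations needed to halve the error, for every $r$ and every
relaxation factor, and for the unrelaxed method the loss is never of higher order. The same
effect can be built into any linearly constrained convex program with a saddle point. The
last iterate of the unmodified method then attains the order of anchored methods at a
prescribed accuracy, and that of restarted methods under an error bound with a known
constant. Among the reformulations \eqref{general} that are independent of $\theta$ and $\X$,
boundedness of $\sum_j2^j/T_j$ describes which accuracies can be reached by which iterations.
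The constants in our bounds are large and have not been optimized, and we make no claim about
practical performance.

{\small
\begin{thebibliography}{99}

\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex
and nonconvex SGD, NeurIPS, 2018.

\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu and M. Lubin, Faster first-order primal-dual
methods for linear programming using restarts and sharpness, Math. Program. 201 (2023).

\bibitem{BBNPW} H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, The rate
of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the
Friedrichs angle, J. Approx. Theory 185 (2014).

\bibitem{Bode} H. W. Bode, Network Analysis and Feedback Amplifier Design, Van Nostrand, 1945.

\bibitem{CSYZZ} K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, ADMM fails to achieve an
$O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610, 2026.

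\bibitem{CL} L. Chen and L. Luo, Near-optimal algorithms for making the gradient small in
stochastic minimax optimization, J. Mach. Learn. Res. 25 (2024).

\bibitem{FG} M. F\"alt and P. Giselsson, Optimal convergence rates for generalized alternating
projections, IEEE Conference on Decision and Control, 2017.

\bibitem{Fast} Fast balanced augmented Lagrangian method for a linearly constrained convex
optimization problem, arXiv:2612.14955, 2026.

\bibitem{Gar} J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.

\bibitem{GY} G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point algorithm
for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020).

\bibitem{HY15} B. He and X. Yuan, On non-ergodic convergence rate of Douglas--Rachford
alternating direction method of multipliers, Numer. Math. 130 (2015).

\bibitem{HY21} B. He and X. Yuan, Balanced augmented Lagrangian method for convex programming,
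arXiv:2108.08554, 2021.

\bibitem{Hes} M. R. Hestenes, Multiplier and gradient methods, J. Optim. Theory Appl. 4 (1969).

\bibitem{HL} T. Holding and I. Lestas, Stability and instability in saddle point dynamics, Part
II: the subgradient method, IEEE Trans. Automat. Control 66 (2021).

\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators, Math.
Program. 190 (2021).

\bibitem{LXZ} S. Li, Y. Xia and T. Zhang, Alternating direction method of multipliers for convex
programming: a lift-and-permute scheme, arXiv:2203.16271, 2022.

\bibitem{Lie} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021).

\bibitem{LY} H. Lu and J. Yang, Restarted Halpern PDHG for linear programming,
arXiv:2407.16144, 2024.

\bibitem{MCJH} Y. Ma, X. Cai, B. Jiang and D. Han, Understanding the convergence of the
preconditioned PDHG method: a view of indefinite proximal ADMM, arXiv:2301.02984, 2023.

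\bibitem{PR} J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point
iterations, ICML, 2022.

\bibitem{Pow} M. J. D. Powell, A method for nonlinear constraints in minimization problems, in
Optimization (R. Fletcher, ed.), Academic Press, 1969.

\bibitem{Rob} S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math.
Programming Stud. 14 (1981).

\bibitem{Roc} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J.
Control Optim. 14 (1976).

\bibitem{Vil} C. Villani, Hypocoercivity, Mem. Amer. Math. Soc. 202 (2009).

\bibitem{YM} P. You and E. Mallada, Saddle flow dynamics: observable certificates and separable
regularization, American Control Conference, 2021.

\bibitem{ZL} J. Zhang and Z.-Q. Luo, A proximal alternating direction method of multiplier for
linearly constrained nonconvex minimization, SIAM J. Optim. 30 (2020).

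\end{thebibliography}
}

\end{document}
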